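# A NEARLY OPTIMAL WEIGHTED GRADIENT METHOD FOR SMOOTH CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barrier and smoothing methods for $\min_x\max_t\phi(x,t)$ use the gradients of $\phi$ only through weighted integrals over $t$. We study the complexity of this problem when one evaluation returns the function $\phi(x,\cdot)$, one directional derivative of it, or one weighted gradient, and all other computation is free.

Let $x$ range over a compact convex set, and let $\phi$ be convex in $x$ with Lipschitz continuous gradient. For a maximum of $m$ functions, our algorithm reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2/3}\log(m/\varepsilon))$ evaluations, where smoothing gives the order $1/\varepsilon$. If $t\in[0,1]^k$ and $\phi$ is Lipschitz continuous in $t$, it needs $O(\varepsilon^{-2k/(3k+1)}\log(1/\varepsilon))$ evaluations. Thus a semi-infinite problem on an interval costs only a logarithmic factor more than the minimization of one smooth convex function. These bounds do not depend on the number of variables, and their exponents are optimal among such bounds, even for randomized methods. For nonconvex problems with globally bounded constants we obtain upper bounds only.

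## KEY WORDS

Minimax algorithms, semi-infinite optimization, barrier and smoothing methods, oracle complexity, secant updates.

## 1. INTRODUCTION

Polak, Higgins and Mayne [Pol.1] proposed a barrier function method for the semi-infinite minimax problems of engineering design, in which derivatives are expensive and the active set may be infinite. They raised the possibility of replacing the parameter interval by a cube, and expected the difficulty to grow with its dimension. Their work leads to two questions. How few evaluations can a method of this general kind use? How does the answer depend on the parameter set? We answer both, up to logarithmic factors, for smooth convex data in high dimension.

The problem is

$$\mathbf{MMP}:\qquad \psi^*\triangleq\min_{x\in X}\psi(x),\qquad \psi(x)\triangleq\max_{t\in T}\phi(x,t), \tag{1.1}$$

where $X\subset\mathbb R^n$ and $T$ is a compact metric space. For $T=[0,1]$, the barrier function of [Pol.1] and its gradient are

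$$p(x,\alpha)=\int_0^1\frac{dt}{\alpha-\phi(x,t)},\qquad \nabla_xp(x,\alpha)=\int_0^1\frac{\nabla_x\phi(x,t)}{(\alpha-\phi(x,t))^2}\,dt. \tag{1.2}$$

These formulas require the response $\phi(x,\cdot)$ and a single weighted integral of its gradients. Accordingly, we call each of the following operations one **evaluation**:

- **(E1)** Given $x$, obtain the function $\phi(x,\cdot)$.
- **(E2)** Given $x$ and $h$, obtain the function $\langle\nabla_x\phi(x,\cdot),h\rangle$.
- **(E3)** Given $x$ and a finite signed measure $\mu$, obtain the vector $\int_T\nabla_x\phi(x,t)\,d\mu(t)$.

Operation (E2) is a limit of difference quotients of (E1). When $\phi$ comes from a simulation, the three operations are a forward run, a linearized run and an adjoint run, and their arithmetic costs are comparable [Gri.1]. The whole family of gradients at one point can require $n$ evaluations.

Suppose that $X$ is convex with diameter at most $R$, and that the functions $\phi(\cdot,t)$ are convex, with $L$-Lipschitz gradients bounded by $G$ on $X$. Suppose also that $T$ has $m$ points, or that $T=[0,1]^k$ and $\phi$ is Lipschitz continuous in $t$. We show that an $\varepsilon$-optimal point can be found with

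$$O\Big((\Lambda GR/\varepsilon)^{2/3}+\Lambda\,(LR^2/\varepsilon)^{1/2}\Big) \tag{1.3}$$

evaluations. For fixed constants, $\Lambda$ is of order $\log(m/\varepsilon)$ in the first case and $k\log(1/\varepsilon)$ in the second. Table 1 gives the sharper results that take $T$ into account. Each entry is both an upper and a lower bound.

| Parameter set | Dependence on $t$ | Evaluations |
|---|---|---|
| $m$ points | arbitrary | $\min\{m,\varepsilon^{-2/3}\}+\varepsilon^{-1/2}$ |
| $[0,1]$ | $\phi$ Lipschitz, as in [Pol.1] | $\varepsilon^{-1/2}$ |
| $[0,1]^k$ | $\phi$ Lipschitz | $\varepsilon^{-2k/(3k+1)}$ |
| $[0,1]^k$ | $\phi$ Lipschitz, $\nabla_x\phi$ of class $C^r$ | $\varepsilon^{-2k/(3k+2r)}+\varepsilon^{-1/2}$ |

*Table 1. Complexity of smooth convex minimax problems, up to a logarithmic factor, for fixed constants and in the worst case over $n$.*

The mechanism is easiest to see when $\phi$ is affine in $x$, with gradient $a(t)$. We keep an estimate $b(t)$ of $a(t)$, initially zero. Whenever we measure $a$ along a subspace with orthogonal projector $\Pi$, we add $\Pi(a-b)$ to $b$. By the theorem of Pythagoras, the errors observed in this way satisfy

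$$\sum_i\|\Pi_i(a(t)-b_i(t))\|^2\le G^2\qquad\text{for every }t. \tag{1.4}$$

The weights on $T$ change between steps, so (1.4) does not directly bound the weighted errors. We therefore reduce the weight of each $t$ according to the squared error just observed at that $t$. This compensates for the use of $b$ in place of $a$. Over $K$ steps with radius $\delta=R/\sqrt K$, the reductions add an error of order $\delta G/K=GRK^{-3/2}$. For nonlinear $\phi$ the gradient $a(t)$ drifts. However, a large drift produces a large gap in the convexity inequality at the same $t$, and this gap pays for the drift.

The best earlier bound known to us for nonlinear functions and large or infinite $T$ is of order $1/\varepsilon$, apart from logarithms. It follows from Nesterov's smoothing [Nes.1] or Nemirovski's prox-method [Nem.1]. That order is optimal for bilinear problems over Euclidean balls [Ouy.1], but the multipliers of MMP are probability measures, and this lower bound does not apply. The order $\varepsilon^{-1/2}$ is classical when all the gradients are supplied at every step [Nes.2]. Bounds that count individual gradients, such as those in [Car.1, Lin.1], grow polynomially with $m$. For semi-infinite problems, [Roy.1] analyzes the cost of discretization, and [Yao.1] treats functions that are concave in $t$.

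The closest work concerns finitely many *affine* functions. Kornowski and Shamir [Kor.1] proved a lower bound of order $\varepsilon^{-2/3}$ on the number of matrix-vector products used by deterministic methods. Karmarkar, O'Carroll and Sidford [Kar.1, Kar.2] improved on $1/\varepsilon$ and then attained $\varepsilon^{-2/3}$, up to logarithms. We take from them the idea of learning a low rank model of the matrix while solving the problem. What we add is the pointwise accounting described above, which accommodates nonlinear functions, the sharp dependence on $T$, and lower bounds that cover randomized methods.

Several components of our algorithm are standard. The model update is of Broyden and adjoint Broyden type [Bro.1, Sch.1]. The prediction step is related to [Nem.1], and the averaging and projections to accelerated level methods [Lan.1]. Quadratic corrections to exponential weights, individual learning rates, and an additive floor for the weights come from online learning [Ces.1, Ste.1, Gai.1, Her.1].

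Section 2 states the algorithm. Section 3 proves the upper bounds, including those for nonconvex problems. Section 4 proves the lower bounds, using a lemma established in the Appendix.

## 2. THE ALGORITHM

Unmarked norms are Euclidean. The constants in the following hypotheses are known to the algorithm.

**Assumption 1:** The set $X$ is nonempty, compact and convex, with diameter at most $R$. The functions $\phi$ and $\nabla_x\phi$ are continuous on $\mathbb R^n\times T$. Each $\phi(\cdot,t)$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient. Finally, $\|\nabla_x\phi\|\le G$ on $X\times T$. ■

**Assumption 2:** We are given a Borel probability measure $\sigma$ on $T$ and numbers $\tau(\varepsilon)>0$ such that

$$\sigma\{t\in T\mid \phi(x,t)\ge\psi(x)-\varepsilon\}\ge\tau(\varepsilon)\qquad\text{for all }x\in X,\ \varepsilon>0.\quad ■ \tag{2.1}$$

If $T$ has $m$ points, we use the uniform measure and $\tau=1/m$. For a cube, we use the hypothesis of [Pol.1] in the following form.

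**Assumption 3:** $T=[0,1]^k$, and $|\phi(x,t)-\phi(x,t')|\le M\|t-t'\|_\infty$ whenever $\operatorname{dist}(x,X)\le R$. ■

A bounded Borel function $b:T\to\mathbb R^n$ is a **$\gamma$-model at $x$** if $\|\nabla_x\phi(x,t)-b(t)\|\le\gamma$ for all $t$. The zero function is a $G$-model at every $x\in X$. Better models can be obtained by sampling, since (E3) with a point mass returns a single gradient.

**Lemma 2.1:** Suppose that Assumption 3 holds and that $\nabla_x\phi$ is $L$-Lipschitz in $x$. Let $x\in X$, and let $q\ge1$ be an integer.

(a) Assumption 2 holds with Lebesgue measure and $\tau(\varepsilon)=\min\{1,\varepsilon/M\}^k$.

(b) With $q^k$ evaluations one obtains a $\gamma$-model at $x$ with $\gamma=2(M+LR^2)/(R\sqrt q)$.

(c) Suppose that $\nabla_x\phi(x,\cdot)$ is of class $C^r$, where $r\ge1$ is an integer, and that its partial derivatives of order $r$ have norm at most $H$. Then $(rq)^k$ evaluations give a $\gamma$-model at $x$ with $\gamma=C_{k,r}Hq^{-r}$.

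**Proof:** (a) As in [Pol.1], the set in (2.1) contains a cube of side $\min\{1,\varepsilon/M\}$ containing a maximizer.

(b) Divide $T$ into $q^k$ equal cubes and sample one gradient in each. If $t,t'$ lie in the same cube, then $\chi\triangleq\phi(\cdot,t)-\phi(\cdot,t')$ has a $2L$-Lipschitz gradient, and $|\chi|\le M/q$ within distance $R$ of $x$. A step of length $\rho=R/\sqrt q$ along $\nabla\chi(x)$ shows that $\rho\|\nabla\chi(x)\|\le2M/q+L\rho^2$. Hence the piecewise constant model has the stated accuracy.

(c) In each cube, use tensor product interpolation on a scaled copy of a fixed grid of $r^k$ nodes. This operator reproduces polynomials of total degree less than $r$, and its norm depends only on $k$ and $r$. Apply Taylor's theorem to $\langle\nabla_x\phi(x,\cdot),h\rangle$ for each unit vector $h$. ■

Our first algorithm either moves the cost toward a level $\alpha$ or shows that this level cannot be attained. The quantities $a,b_i,e,\ell(u),D,\Gamma,\eta,w_i,\lambda$ are functions of $t$, and operations on them are pointwise.

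**Algorithm 1** (Tests a level).

**Data:** $\alpha\in\mathbb R$, $x_0\in X$, an integer $K\ge1$, $\gamma>0$, and a $\gamma$-model $b_0$ at $x_0$.

**Step 0:** Set $i=0$, $z=x_0$, $\delta=R/\sqrt K$, $w_0\equiv1$, $\Gamma_{-1}\equiv\gamma$.

**Step 1:** Set $y=((K+i)x_i+z)/(K+i+1)$, and write

$$a=\nabla_x\phi(y,\cdot),\qquad e=a-b_i,\qquad \ell(u)=\phi(y,\cdot)+\langle a,u-y\rangle .$$

Compute $\ell(z)$ and

$$D=\phi(x_i,\cdot)-\ell(x_i),\qquad \Gamma=\Gamma_{i-1}+\frac{L\delta}{K}+\sqrt{2LD},\qquad \eta=\frac1{12\,\delta\,\Gamma}. \tag{2.2}$$

**Step 2:** Compute $v=\int\eta w_ie\,d\sigma$. Let $d$ minimize the convex function

$$P(h)\triangleq\int w_i\exp\big(\eta[\ell(z)-\alpha+\langle b_i,h\rangle]\big)\,d\sigma+\langle v,h\rangle \tag{2.3}$$

subject to $\|h\|\le\delta$ and $z+h\in X$. Set

$$\lambda=w_i\exp\big(\eta[\ell(z)-\alpha+\langle b_i,d\rangle]\big), \tag{2.4}$$

$$\kappa(u)=\int\eta\lambda\,[\ell(u)-\alpha]\,d\sigma,\qquad \xi=\int\eta(\lambda-w_i)e\,d\sigma. \tag{2.5}$$

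**Step 3:** Let $C=\{u\in X\mid\kappa(u)\le0\}$. If $C$ is empty, reject $\alpha$ and stop. If $\operatorname{dist}(z,C)\le\delta$, go to Step 4. Otherwise replace $z$ by its projection onto $C$. If this is the $K$th such replacement, reject $\alpha$ and stop; if not, go to Step 1.

**Step 4:** Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{d,\xi\}$. Set $\Gamma_i=\Gamma$ and

$$x_{i+1}=y+\frac d{K+i+1},\qquad b_{i+1}=b_i+\Pi e, \tag{2.6}$$

$$w_{i+1}=1+w_i\exp\Big(\eta\Big[\ell(z+d)-\alpha-\frac{\delta\|\Pi e\|^2}{\Gamma}\Big]\Big). \tag{2.7}$$

**Step 5:** Increase $i$ by one. If $i=3K$, return $x_i$; otherwise go to Step 1. ■

The second algorithm chooses the levels. For $0<\varepsilon<GR$, put

$$Q\triangleq\frac{GR+LR^2}{\varepsilon},\qquad \Lambda\triangleq2\log\frac{300\,Q}{\tau(\varepsilon/24)}. \tag{2.8}$$

**Algorithm 2** (Solves MMP to accuracy $\varepsilon$).

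**Data:** $x\in X$, $\varepsilon\in(0,GR)$.

**Step 0:** Set $\Delta=GR$.

**Step 1:** If $\Delta\le\varepsilon$, return $x$. Otherwise obtain a $\gamma$-model $b$ at $x$, with $\gamma>0$. If $\gamma>G$, use $b=0$ and $\gamma=G$ instead.

**Step 2:** Run Algorithm 1 from $x$ with this model and with

$$\alpha=\psi(x)-\frac\Delta2,\qquad K=\Big\lceil21\Big(\frac{\Lambda\gamma R}{\Delta}\Big)^{2/3}+46\,\Lambda\Big(\frac{LR^2}{\Delta}\Big)^{1/2}\Big\rceil. \tag{2.9}$$

If it returns a point, make that point the new $x$.

**Step 3:** Multiply $\Delta$ by $3/4$ and go to Step 1. ■

Three observations will be useful.

(i) The points $x_i$, $y$ and $z$ remain in $X$. Convexity gives $D\ge0$, so $\Gamma_i$ is positive and nondecreasing in $i$. All integrands are bounded Borel functions.

(ii) The functions $a$ and $e$ are never computed in full. Step 1 of Algorithm 1 uses $\phi(x_i,\cdot)$, $\phi(y,\cdot)$ and $\langle a,z-x_i\rangle$. Step 2 uses $\int\eta w_ia\,d\sigma$ and $\int\eta\lambda a\,d\sigma$. Step 4 uses at most two directional derivatives. Step 1 is entered at most $4K$ times, so Algorithm 1 makes at most $28K$ evaluations.

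(iii) The minimization of (2.3) and the projection in Step 3 involve only stored data. We assume that these operations, and integration and maximization of known functions of $t$, are performed exactly. Their cost is not counted.

## 3. PROOF OF CONVERGENCE

A subscript $i$ on $y,z,a,e,\ell,D,d$ or $\Pi$ denotes its value when Step 4 of Algorithm 1 is executed with index $i$. We begin with a scalar inequality and with the nonlinear counterpart of (1.4).

**Lemma 3.1:** If $\theta>0$ and $|\zeta|\le s\le1/12$, then

$$\exp(\zeta-12s^2)\le\theta-\log\theta+\zeta-2s|1-\theta|. \tag{3.1}$$

**Proof:** The number $u=\zeta-12s^2$ satisfies $|u|\le2s$. Hence the left side is at most $1+u+u^2\le1+\zeta-8s^2$.

Put $h=|\sqrt\theta-1|$. Since $\log\theta\le2(\sqrt\theta-1)$, we have $\theta-\log\theta\ge1+h^2$. Also $|1-\theta|\le2h+h^2$. The right side is therefore at least

$$1+\zeta+\tfrac12h^2-4sh\ \ge\ 1+\zeta-8s^2.\quad ■$$

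**Lemma 3.2:** Under Assumption 1, at every $t$ and every execution of Step 4,

$$\|e_i\|\le\Gamma_i,\qquad \sum_{j=0}^i\frac{\|\Pi_je_j\|^2}{\Gamma_j}\le2\Gamma_i. \tag{3.2}$$

**Proof:** A convex function $f$ with $L$-Lipschitz gradient on $\mathbb R^n$ satisfies [Nes.2, Theorem 2.1.5]

$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\,[f(x)-f(y)-\langle\nabla f(y),x-y\rangle].$$

Hence $\|a_i-\nabla_x\phi(x_i,\cdot)\|\le\sqrt{2LD_i}$, and in particular $\|e_0\|\le\Gamma_0$. For $i\ge1$ we have $\|x_i-y_{i-1}\|\le\delta/K$, so

$$\|a_i-a_{i-1}\|\le\sqrt{2LD_i}+L\delta/K=\Gamma_i-\Gamma_{i-1}.$$

Let $e_i'=e_i-\Pi_ie_i$. By (2.6), $e_i=e_{i-1}'+a_i-a_{i-1}$. Induction now gives

$$\|e_i\|+\sum_{j<i}\big(\|e_j\|-\|e_j'\|\big)\le\Gamma_i. \tag{3.3}$$

The summands are nonnegative, which proves the first assertion. Moreover,

$$\|\Pi_je_j\|^2=\|e_j\|^2-\|e_j'\|^2\le2\Gamma_j\big(\|e_j\|-\|e_j'\|\big).$$

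Dividing by $\Gamma_j$, summing, and using (3.3) proves the second. ■

The next lemma shows that the correction in (2.7) absorbs the error of the model.

**Lemma 3.3:** Under Assumption 1, $\int w_i\,d\sigma\le i+1$ for every $w_i$ constructed by Algorithm 1.

**Proof:** Consider one execution of Step 4, and omit the index $i$. Define

$$s=\eta\delta\|\Pi e\|,\qquad \zeta=\eta\langle e,d\rangle,\qquad \theta=w/\lambda.$$

Since $\Pi d=d$ and $\|d\|\le\delta$, Lemma 3.2 gives $|\zeta|\le s\le1/12$. By (2.4), $\eta[\ell(z+d)-\alpha]=\zeta-\log\theta$. Consequently

$$\kappa(z+d)=\int\lambda(\zeta-\log\theta)\,d\sigma,\qquad w_{i+1}-1=\lambda\exp(\zeta-12s^2). \tag{3.4}$$

The gradient of the affine function $\kappa$ is $\int\eta\lambda a\,d\sigma=\nabla P(d)+\xi$. By the test in Step 3, some $d'$ that is feasible in Step 2 satisfies $\kappa(z+d')\le0$. Optimality of $d$ gives $\langle\nabla P(d),d-d'\rangle\le0$. Hence

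$$\kappa(z+d)\le\langle\xi,d-d'\rangle\le2\delta\|\xi\|\le2\int s\,|\lambda-w|\,d\sigma. \tag{3.5}$$

The last inequality holds because $\xi=\Pi\xi=\int\eta(\lambda-w)\Pi e\,d\sigma$.

Multiply (3.1) by $\lambda$ and integrate. By (3.4) and (3.5),

$$\int(w_{i+1}-1)\,d\sigma\le\int w\,d\sigma+\kappa(z+d)-2\int s\,|\lambda-w|\,d\sigma\le\int w\,d\sigma.$$

The result follows by induction from $w_0\equiv1$. ■

**Lemma 3.4:** Let Assumptions 1 and 2 hold.

(a) If Algorithm 1 rejects $\alpha$, then $\psi^*>\alpha$.

(b) If it returns $x_{3K}$, then for all $\varepsilon'>0$ and all $\Lambda\ge\log(4K/\tau(\varepsilon'))$,

$$\psi(x_{3K})-\alpha\le\frac{\psi(x_0)-\alpha}4+\frac{4\Lambda\gamma R}{K^{3/2}}+\frac{85\Lambda^2LR^2}{K^2}+\varepsilon'. \tag{3.6}$$

**Proof:** (a) Suppose that $u\in X$ and $\psi(u)\le\alpha$. By convexity $\ell(u)\le\alpha$, so $u$ belongs to every set $C$. Each replacement of $z$ then decreases $\|z-u\|^2$ by more than $\delta^2$. Initially $\|z-u\|^2\le R^2=K\delta^2$, so $K$ replacements cannot occur. Thus $\alpha$ is not rejected.

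(b) By Lemma 3.3, $\int w_{3K}\,d\sigma\le4K$. Assumption 2 therefore provides a $t$ with

$$\phi(x_{3K},t)\ge\psi(x_{3K})-\varepsilon',\qquad \log w_{3K}(t)\le\Lambda. \tag{3.7}$$

For the rest of the proof, all functions are evaluated at this $t$. Put $u_i=\ell_i(z_i+d_i)-\alpha$ and $\Gamma_*=\Gamma_{3K-1}$, and let sums run over $0\le i<3K$. By (2.7),

$$u_i\le12\delta\,\Gamma_i(\log w_{i+1}-\log w_i)+\delta\|\Pi_ie_i\|^2/\Gamma_i.$$

Since $\Gamma_i$ is nondecreasing and $\log w_i\ge0$, summation by parts gives

$$\sum\Gamma_i(\log w_{i+1}-\log w_i)\le\Gamma_*\log w_{3K}.$$

With $\Theta\triangleq12\Lambda+2$, Lemma 3.2 and (2.2) now yield

$$\sum u_i\le\Theta\delta\,\Gamma_*=\Theta\delta\Big(\gamma+3L\delta+\sum\sqrt{2LD_i}\Big). \tag{3.8}$$

Next, $(K+i+1)x_{i+1}=(K+i)x_i+z_i+d_i$, and

$$\phi(x_{i+1},t)\le\ell_i(x_{i+1})+\frac{L\delta^2}{2(K+i+1)^2}.$$

Because $\ell_i$ is affine and $\ell_i(x_i)=\phi(x_i,t)-D_i$, it follows that

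$$(K+i+1)\,[\phi(x_{i+1},t)-\alpha]\le(K+i)\,[\phi(x_i,t)-\alpha]+u_i-KD_i+\frac{L\delta^2}{2K}. \tag{3.9}$$

The negative term in (3.9) pays for the drift term in (3.8), since

$$\Theta\delta\sqrt{2LD_i}-KD_i\le\frac{\Theta^2L\delta^2}{2K}.$$

Summing (3.9), we obtain

$$4K\,[\phi(x_{3K},t)-\alpha]\le K\,[\psi(x_0)-\alpha]+\Theta\delta\gamma+\tfrac32(\Theta+1)^2L\delta^2.$$

Since $\Lambda\ge\log4>1$, we have $\Theta\le14\Lambda$ and $\Theta+1\le15\Lambda$. Divide by $4K$, substitute $\delta=R/\sqrt K$, and use (3.7). ■

**Theorem 3.5:** Let Assumptions 1 and 2 hold, let $0<\varepsilon<GR$, and let $\Lambda$ be given by (2.8). Then Algorithm 2 returns $x\in X$ with $\psi(x)-\psi^*\le\varepsilon$. The models can be chosen so that the total number of evaluations, including those spent on models, is as follows.

(a) In general,
$$O\big((\Lambda GR/\varepsilon)^{2/3}+\Lambda(LR^2/\varepsilon)^{1/2}\big).$$

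(b) If $T$ has $m$ points,
$$O\big(\Lambda\,[\,m+(LR^2/\varepsilon)^{1/2}\,]\big).$$

(c) If Assumption 3 holds,
$$O\Big(\Lambda\Big[1+\big((M+LR^2)/\varepsilon\big)^{2k/(3k+1)}\Big]\Big).$$

(d) If Assumption 3 holds and the hypothesis of Lemma 2.1(c) holds at every $x\in X$,
$$O\Big(\Lambda\Big[1+(HR/\varepsilon)^{2k/(3k+2r)}+(LR^2/\varepsilon)^{1/2}\Big]\Big).$$

The implied constants are absolute in (a) and (b). They depend only on $k$ in (c), and only on $k$ and $r$ in (d).

**Proof:** We show that $\psi(x)-\psi^*\le\Delta$ whenever Step 1 of Algorithm 2 is entered. This holds initially because $\psi$ is $G$-Lipschitz on $X$.

Consider a stage with $\Delta>\varepsilon$. By (2.9), $K\le68\Lambda Q$, and so

$$\log\frac{4K}{\tau(\varepsilon/24)}\le\frac\Lambda2+\log\Lambda\le\Lambda.$$

Thus Lemma 3.4 applies with $\varepsilon'=\varepsilon/24$. If $\alpha$ is rejected, then $\psi(x)-\psi^*<\Delta/2$. Otherwise, (2.9) makes each of the last three terms in (3.6) at most $\Delta/24$. The new point then has cost at most

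$$\alpha+\Delta/8+\Delta/8=\psi(x)-\Delta/4.$$

In both cases the error becomes at most $3\Delta/4$, as required.

There are $O(\Lambda)$ stages. Each uses at most $28K+1$ evaluations besides those for its model. Since $\Delta$ decreases geometrically, the sum of any fixed negative power of $\Delta$ over the stages is at most a constant times the same power of $\varepsilon$.

For (a), take $b=0$ and $\gamma=G$. For (b), compute all $m$ gradients at the start of each stage, and take $\gamma=\Delta/(\Lambda R)$.

For (c), put $S=M+LR^2$ and $r=1/2$; for (d), put $S=HR$. In both cases Lemma 2.1 gives $\gamma R=O(Sq^{-r})$ at a cost of $O(q^k)$ evaluations. Choose $q=\lceil(S/\Delta)^{2/(3k+2r)}\rceil$. Then

$$q^k=O\big(1+(S/\Delta)^{2k/(3k+2r)}\big),\qquad (\gamma R/\Delta)^{2/3}=O\big((S/\Delta)^{2k/(3k+2r)}\big).$$

Summation over the stages completes the proof. ■

We now drop convexity and minimize over $\mathbb R^n$. If $\nabla_x\phi$ is $L$-Lipschitz in $x$, with $L>0$, then

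$$\psi_x(u)\triangleq\psi(u)+L\|u-x\|^2$$

is $L$-strongly convex. We call $x$ **$\varepsilon$-stationary** if the minimizer $\hat x$ of $\psi_x$ satisfies $2L\|\hat x-x\|\le\varepsilon$. This is the usual Moreau envelope criterion. It implies that $\partial\psi(\hat x)$ contains a vector of norm at most $\varepsilon$. The standard first order bounds for this criterion are of order $\varepsilon^{-3}$, up to logarithms [Dru.1, The.1].

**Corollary 3.6:** Suppose that $\phi$ and $\nabla_x\phi$ are continuous, and that $\nabla_x\phi$ is $L$-Lipschitz in $x$ and bounded by $G$ on $\mathbb R^n\times T$. Suppose that a point $x_0$ with $\psi(x_0)-\inf\psi\le\Delta_0$ is given. Then, for $0<\varepsilon\le1/2$, an $\varepsilon$-stationary point can be found with

(a) $O(\varepsilon^{-8/3}\log(m/\varepsilon))$ evaluations, if $T$ has $m$ points;

(b) $O(\varepsilon^{-2-4k/(6k+5)}\log(1/\varepsilon))$ evaluations, if $T=[0,1]^k$ and $\phi(x,\cdot)$ is $M$-Lipschitz for all $x$.

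The constants depend only on $G,L,\Delta_0$ and, in (b), on $M$ and $k$. For $k=1$, the exponent in (b) is $26/11$.

**Proof:** Let $\rho=\varepsilon/(2L)$. At the current point $x$, use Algorithm 2 to minimize $\psi_x$ over the ball of radius $\rho$ about $x$, to accuracy $L\rho^2/4$. If the resulting point $u$ satisfies $\psi_x(u)\le\psi(x)-L\rho^2/4$, move to $u$. Otherwise stop.

Suppose that $\|\hat x-x\|>\rho$. Strong convexity gives $\psi_x(\hat x)\le\psi(x)-\frac L2\|\hat x-x\|^2$. By convexity, the point at distance $\rho$ from $x$ toward $\hat x$ has $\psi_x$-value at most $\psi(x)-L\rho^2/2$, so a move is made. Hence we stop only at an $\varepsilon$-stationary point. Each move decreases $\psi$ by at least $\varepsilon^2/(16L)$, so there are $O(\varepsilon^{-2})$ subproblems.

The component functions of $\psi_x$ are convex, with $3L$-Lipschitz gradients bounded by $G+\varepsilon$ on the ball. The sets in (2.1) are the same as for $\psi$. By (2.9), a subproblem costs $O(\Lambda[1+(\gamma/\varepsilon)^{2/3}])$ evaluations if $\gamma$-models are available. The zero model gives (a).

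For (b), let $q=\lceil\varepsilon^{-10/(6k+5)}\rceil$. Once every $\lceil q^{-1/2}/\rho\rceil$ subproblems, build a model at the current point by Lemma 2.1(b), with $R=1$. Until the next rebuilding, all points at which a model is needed lie within distance $q^{-1/2}+\rho=O(q^{-1/2})$ of that point. After adding the known gradient of the quadratic term, we therefore have $\gamma=O(q^{-1/2})$ throughout. The total cost is

$$O\big(q^k(1+q^{1/2}\varepsilon^{-1})+\Lambda\,\varepsilon^{-2}(q^{-1/2}/\varepsilon)^{2/3}\big),$$

which is the bound in (b). ■

The exponent in part (a) can also be obtained by applying [Kar.2] to successive linearizations.

## 4. LOWER BOUNDS

A method may now choose its evaluations adaptively and at random, at arbitrary points of $\mathbb R^n$, by any measurable rule. We reduce our problems to the solution of linear equations. For deterministic methods, a bound of the following form is due to Nemirovski [Nem.2]. We need it for randomized methods, with the number of equations proportional to the number of products.

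**Lemma 4.1:** There is an absolute constant $c_0>0$ with the following property. For every $N\ge1$ and $n=4N+6$, there is a vector $f\in\mathbb R^n$ such that, if a method accesses an $n\times n$ matrix $A$ only through $N$ products $Ax$ or $A^Ty$ and returns $\bar x$, then for some nonsingular $A$,

$$\|A\|\le1,\qquad\|A^{-1}f\|\le1,\qquad \Pr\{\|A\bar x-f\|\ge c_0/n\}\ge\tfrac12. \tag{4.1}$$

The proof is in the Appendix.

**Theorem 4.2:** Let $N\ge1$ and $n=8N+6$, and let $X$ be the unit ball of $\mathbb R^n$. For each class below and each method making at most $N$ evaluations, there is a problem in that class, satisfying Assumption 1, on which the output $\bar x$ has at least the stated error $\psi(\bar x)-\psi^*$ with probability at least $1/2$.

(a) Maxima of $2n$ affine functions with gradients bounded by $G$: error $c\,Gn^{-3/2}$.

(b) Functions independent of $t$, with given $G,L>0$: error $c\min\{Ln^{-2},Gn^{-1}\}$.

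(c) Problems satisfying Assumption 3, with $G=L=M=1$: error $c_k\,n^{-(3k+1)/(2k)}$.

(d) Problems as in Theorem 3.5(d), with $G=L=M=H=1$: error $c_{k,r}\,n^{-(3k+2r)/(2k)}$.

The constants are positive and depend only on their subscripts.

**Proof:** Every instance has the form $\phi(x,t)=\Phi(Ax-f,t)$, where $\Phi$ is known. Each evaluation can then be simulated with two products. Apply Lemma 4.1 with $2N$ in place of $N$. With probability at least $1/2$, the residual $\bar u=A\bar x-f$ satisfies

$$\|\bar u\|\ge c_0n^{-1},\qquad\|\bar u\|_\infty\ge c_0n^{-3/2}. \tag{4.2}$$

In each construction, $\max_t\Phi(u,t)$ is nonnegative and vanishes at $u=0$. Hence $\psi^*=0$. Note also that $\|Ax-f\|\le2$ on $X$.

(a) Take the $2n$ functions $\pm Gu_j$. Then $\psi(\bar x)=G\|\bar u\|_\infty$.

(b) Take $\Phi(u)=\min_v\{G\|v\|+\frac L2\|u-v\|^2\}$. This function is convex, and its gradient is $L$-Lipschitz and bounded by $G$. Furthermore, $\Phi(u)\ge\frac12\min\{L\|u\|^2,G\|u\|\}$.

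For the remaining parts, let $q=\lceil n^{1/k}\rceil$. Fix a smooth function $\beta$ with compact support in $(0,1)^k$ and range $[-1,1]$. Place scaled copies $\beta_1,\dots,\beta_n$ of $\beta$, with the same range, in distinct cubes of the partition of $T$ with side $1/q$. Their supports are disjoint, and their derivatives of order $j$ are $O(q^j)$.

(c) Put $\rho=q^{-1/2}$ and

$$\Phi(u,t)=\tfrac12\|u\|^2+\rho^2\sum_{j=1}^n\beta_j(t)\sin(u_j/\rho). \tag{4.3}$$

The Hessian with respect to $u$ lies between $0$ and $2I$. Thus $\phi$ is convex in $x$, and its gradient is $2$-Lipschitz and bounded by $3$ on $X$. Since $\rho^2q=1$, its Lipschitz constant in $t$ depends only on $\beta$.

Let $s=\|\bar u\|_\infty$. Then

$$\psi(\bar x)\ge\tfrac12s^2+\rho^2|\sin(s/\rho)|\ge\tfrac12\rho s,$$

where we use the second term if $s\le\rho$ and the first term otherwise. By (4.2), this is at least a constant times $n^{-(3k+1)/(2k)}$. Multiplication of $\Phi$ by a constant depending only on $k$ gives the required normalization.

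(d) Take $\Phi(u,t)=q^{-r}\sum_j\beta_j(t)u_j$. Then $\phi$ is affine in $x$. The rows of $A$ have norm at most one, and $\|Ax-f\|\le4$ within distance $2$ of $X$. Hence $G$, $M$ and $H$ are bounded in terms of $k$ and $r$. Finally, $\psi(\bar x)=q^{-r}\|\bar u\|_\infty$. Apply (4.2) and normalize as before. ■

The functions in (a) can be repeated, so that part applies to every $m\ge2n$. The instance in (b) belongs to each class in Table 1. Solving the four error bounds for $N$ therefore gives all the lower bounds in the table. Parts (a) and (b) also show that neither term in (1.3) can be improved in general, apart from $\Lambda$, when $\varepsilon\le G^2/L$.

## 5. CONCLUSION

For smooth convex minimax problems in high dimension, we have determined the number of values, directional derivatives and weighted gradients required, up to a logarithmic factor. The order $1/\varepsilon$ given by smoothing is not optimal. Under the Lipschitz hypothesis of [Pol.1], the optimal exponent is $1/2$ on an interval, as it is for a single smooth function. It is $4/7$ on a square, and increases to $2/3$ with the dimension of the cube. No condition on the number or the nondegeneracy of the active points is used.

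These results concern evaluations only, and the cost of one evaluation may itself grow with $k$. Unlike the method of [Pol.1], our algorithm stores a model of the gradients and solves a convex subproblem at each step. We have not tested it numerically. We do not know whether the same exponents can be attained with small memory, or whether the nonconvex exponents in Corollary 3.6 are optimal.

## 6. APPENDIX: PROOF OF LEMMA 4.1

We use Gaussian conditioning in the spirit of [Bra.1]. Let $B$ be an $n\times n$ matrix with independent standard normal entries, and let $u$ be a fixed unit vector. We need the following two estimates of Gordon and Edelman, respectively (see [Rud.1]):

$$\mathbb E\|B\|\le2\sqrt n,\qquad \Pr\{\|B^{-1}\|\ge s\sqrt n\}\le1/s\quad(s>0). \tag{A.1}$$

We also use the fact that, in every dimension,

$$\|B^{-1}u\|\text{ has the distribution of }1/|g|,\qquad g\text{ standard normal}. \tag{A.2}$$

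Indeed, by rotational invariance we may take $u$ to be the first coordinate vector. Then $1/\|B^{-1}u\|$ is the distance from the first row of $B$ to the span of the other rows.

We shall set $A=B/(C\sqrt n)$ and $f=u/(C^2\sqrt n)$, for an absolute constant $C$. By Fubini's theorem, it suffices to show that, for every deterministic method, the three norm inequalities in (4.1) hold simultaneously with probability at least $1/2$ over $B$.

**The information revealed.** We maintain subspaces $U,V$ with $u\in U$ and $BV\subset U$, and reveal $B$ on $V$ and $B^T$ on $U$. Initially $U=\operatorname{span}\{u\}$ and $V=\{0\}$. Write $P_W$ for the orthogonal projector onto a subspace $W$.

- To answer a query $B^Ty$, add $y$ to $U$.
- To answer a query $Bx$ with $x\notin V$, let $v$ be the unit vector along $P_{V^\perp}x$. Add $v$ to $V$, and then add $\xi=P_{U^\perp}Bv$ to $U$.

Treat the output $\bar x$ as one further query of the second kind. By induction and rotational invariance, conditionally on the revealed information, the block

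$$Z=P_{U^\perp}B|_{V^\perp}$$

is a standard Gaussian matrix. Let $\nu=\dim U^\perp$. Before each query, $\nu\ge3N+5$, and at the end $\nu\ge n/2$.

**A quantity that grows slowly.** Define

$$\Psi=\min\{\|B^Tp\|^2\mid p\in U,\ p\perp BV,\ \langle p,u\rangle=1\}. \tag{A.3}$$

Initially $\mathbb E\Psi=n$. A query of the first kind cannot increase $\Psi$.

Consider a query of the second kind, and mark the new objects by a prime. Let $p$ attain (A.3), and put $h=B^Tp\in V^\perp$ and $s=\langle h,v\rangle$. The vector $p'=p-s\xi/\|\xi\|^2$ is feasible in the new problem (A.3), and

$$B^Tp'=h-sv-s\,\omega/\|\xi\|,\qquad \omega\triangleq P_{(V')^\perp}B^T\xi/\|\xi\|.$$

Conditionally on the past, $\xi$ and $\omega$ are independent standard Gaussian vectors in $U^\perp$ and $(V')^\perp$.

We may add to $p'$ any element of

$$W=\{w\in U\mid w\perp u,\ B^Tw\perp V'\}.$$

This subspace is determined before the query is answered, and $\dim W\ge\dim U-\dim V-2$. Since $B$ is almost surely nonsingular, the orthogonal complement $F$ of $B^TW$ in $(V')^\perp$ has dimension at most $\nu+1$. Moreover, $\Psi'\le\|P_FB^Tp'\|^2$. Using $\mathbb E\|\xi\|^{-2}=1/(\nu-2)$ and $s^2\le\Psi$, we obtain

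$$\mathbb E[\Psi'\mid\text{past}]\le\Psi-s^2+s^2\,\frac{\nu+1}{\nu-2}\le\Big(1+\frac1{N+1}\Big)\Psi.$$

After all $N+1$ queries, therefore,

$$\mathbb E\Psi\le3n. \tag{A.4}$$

**The solution is far from $V$.** Let $U,V,Z,p,h$ now have their final values, and put $x^*=B^{-1}u$. The affine space $E=\{x\mid P_UBx=u\}$ is determined by the revealed information and has dimension $\nu$. Since $BV\subset U$ and $B$ is nonsingular, $P_{V^\perp}$ is injective on $E$. Write its image as $x^\circ+Y$, where $Y$ is a subspace of dimension $\nu$ and $x^\circ\perp Y$.

For $x\in E$ we have $\langle h,P_{V^\perp}x\rangle=\langle p,Bx\rangle=1$. Hence $\|x^\circ\|\ge\Psi^{-1/2}$.

Write $P_{V^\perp}x^*=x^\circ+y$ with $y\in Y$. Because $P_{U^\perp}Bx^*=0$ and $BV\subset U$, we have $Zy=-Zx^\circ$. Conditionally, $Z|_Y$ is a square standard Gaussian matrix, independent of $Zx^\circ$. By (A.2), $\|y\|/\|x^\circ\|$ is distributed as $\chi_\nu/|g|$, where $\chi_\nu$ is the norm of an independent standard Gaussian vector in $\mathbb R^\nu$.

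By this fact, $\nu\ge n/2$, (A.1), (A.2) and (A.4), there is an absolute constant $C$ such that each of the following five inequalities fails with probability at most $1/10$:

$$\|B\|\le C\sqrt n,\quad \|B^{-1}\|\le C\sqrt n,\quad\|x^*\|\le C,\quad\Psi\le Cn,\quad\|y\|\ge\frac{\sqrt n}{C}\,\|x^\circ\|.$$

Suppose that all five hold. Then $\|A\|\le1$, $\|A^{-1}f\|\le1$, and $\|y\|\ge C^{-3/2}$. Since $\bar x\in V$, we have $\|C\bar x-x^*\|\ge\|y\|$. Therefore

$$\|A\bar x-f\|=\frac{\|B(C\bar x-x^*)\|}{C^2\sqrt n}\ge\frac{\|y\|}{C^3n}\ge\frac{C^{-9/2}}{n}.$$

This proves the lemma with $c_0=C^{-9/2}$. ■
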